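# How Many Monomials Do Unspecified Assignments Save? Separating Dichotomies of Subsets of $\{-1,1\}^n$

Claude

*Autonomous unpublished manuscript*

Every dichotomy of a set $X$ of $m$ points in $\{-1,1\}^n$ can be separated by a higher-order neuron with $m$ monomials. This article determines for which sets a vanishing fraction of that number is enough. Let $\Pi(X)$ be the number of monomials needed for the hardest dichotomy of $X$. We define the dispersion $\Lambda$ of $X$, which measures how far $X$ is from concentrating on a small affine subspace over $\mathbb F_2$. The main theorem states that, for every nonempty $X$,
$$c\,\frac m\Lambda\le\Pi(X)\le C\,\frac{m\log_2^2(2\Lambda)}{\Lambda^{1/4}},$$
where $c$ and $C$ are positive absolute constants. Thus affine structure is the only obstacle to separating all dichotomies with $o(m)$ monomials. A second theorem gives the exact asymptotics for typical sets: if $m/n\to\infty$ and $m/2^n\to0$, then almost every set of $m$ points has $\Pi(X)=(1+o(1))\,m/\log_2(2^n/m)$, and no set does asymptotically better.

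## 1 Introduction

A higher-order neuron outputs the sign of a weighted sum of monomials in its inputs. The number of monomials is its fan-in, and the least fan-in that solves a classification problem is the density of the problem. For problems specified on all of $\{-1,1\}^n$, the order of the maximum density is known. Counting gives the lower bound $0.11\times2^n$ (see Saks, 1993). Oztop (2006), improving on O'Donnell and Servedio (2008), gave the upper bound $0.75\times2^n$. Amano (2010) obtained $0.617\times2^n$ for almost all problems, and Oztop and Asada (2020) added bounds on the weights. So a fully specified problem typically costs a constant fraction of a monomial per assignment.

A learning problem, however, usually specifies the output only on a subset $X$ of the assignments. Oztop (2006) closed his article by noting that $|X|$ monomials then suffice, and by calling for techniques that use the unspecified assignments to do better. One might expect a large gain, because the choice of a monomial carries up to $n$ bits. Counts of this kind have been used to estimate the capacity of dendritic wiring (Poirazi & Mel, 2001), but a count does not show that all, or even most, dichotomies are realized. The lower bounds of Schmitt (2005) on the Vapnik-Chervonenkis dimension concern real-valued inputs. Xu, Ohzeki, and Kabashima (2025) study the gain from selecting among independent random features, by the nonrigorous replica method. The $2^n$ monomials are far from independent, and on some sets they offer no more than a constant-factor gain.

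We prove two results. The main theorem (theorem 1) applies to every $X$. It shows that the factor saved, $|X|/\Pi(X)$, is polynomially related to one combinatorial parameter of $X$. This characterizes the sets on which the factor is unbounded. Theorem 2 finds the factor, up to $1+o(1)$, for almost every $X$ with $n\ll|X|\ll2^n$, and shows that the counting bound is attained there. Both upper bounds hold for all dichotomies of $X$. We know of no earlier result of either kind.

**1.1 A Motivating Example.** Let $n$ be even and $m=2^{n/2}$. If $X$ is obtained by fixing half of the variables, then its dichotomies are fully specified problems in $n/2$ variables, and some of them need $0.11m$ monomials. If $X$ consists of $m$ random points, theorem 2 shows that with high probability all its dichotomies are solved with $(2+o(1))m/n$ monomials. The two sets leave equally many assignments unspecified, yet their costs differ by a factor of order $n$. Any affine subspace over $\mathbb F_2$ behaves like the first set. The main theorem says that every expensive set has a large part that is dense in such a subspace.

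## 2 Definitions

We identify $\{-1,1\}^n$, under coordinatewise multiplication, with the vector space $\mathbb F_2^n$. Subspaces are understood in this sense. We write $\log$ for the binary logarithm and measure entropy and mutual information in nats. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Definition 1.** *For $a\in\mathbb F_2^n$, the monomial $\chi_a$ is $\chi_a(x)=\prod_{i:a_i=1}x_i$. A polynomial is a real linear combination of monomials.*

**Definition 2.** *A domain is a nonempty set $X\subset\{-1,1\}^n$, and a dichotomy of $X$ is a map $f:X\to\{-1,1\}$. A polynomial $p$ solves $f$ if $f(x)p(x)>0$ for all $x\in X$. The density of $f$ is the least number of monomials in a solution. The maximum density $\Pi(X)$ is the largest density of a dichotomy of $X$.*

**Definition 3.** *The dispersion of a domain $X$ is*
$$\Lambda(X)=\min_V\ \frac{|X|}{|X\cap V|}\,\log\frac{2|V|}{|X\cap V|},\tag{2.1}$$
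*where $V$ runs over the affine subspaces that meet $X$.*

The dispersion is bounded exactly when a constant fraction of $X$ fills a constant fraction of some affine subspace. It is at least 1. Taking $V$ to be a point or the whole cube gives $\Lambda(X)\le|X|$ and $\Lambda(X)\le n+1$.

## 3 Spectral Representation of Functions on a Domain

Let $|X|=m$. For $h\in\mathbb R^X$, put $\|h\|_2^2=\sum_{x\in X}h(x)^2$ and $\hat h(a)=\sum_{x\in X}h(x)\chi_a(x)$. Let $\mathbb E_a$ denote the average over $a\in\mathbb F_2^n$. Orthogonality of the monomials gives
$$h=\mathbb E_a\,\hat h(a)\chi_a\ \text{ on }X,\qquad \mathbb E_a\,\hat h(a)^2=\|h\|_2^2.\tag{3.1}$$
In particular the monomials span $\mathbb R^X$, so $\Pi(X)\le m$.

Let $\|h\|_*$ be the least value of $\sum_a|c_a|$ over all representations $h=\sum_ac_a\chi_a$ valid on $X$. On the full cube, this is the spectral norm that Bruck and Smolensky (1992) used to bound density. By equation 3.1 and duality,
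$$\|h\|_*\le\|h\|_2,\qquad\|h\|_*=\max_{z\in B}\langle z,h\rangle,\qquad B=\{z\in\mathbb R^X:\max_a|\hat z(a)|\le1\}.\tag{3.2}$$
We also put
$$\rho(a)=\frac1m\sum_{x\in X}\chi_a(x),\qquad\text{so that}\qquad\mathbb E_a\,\rho(a)^2=\frac1m.\tag{3.3}$$

The following four results are known and are quoted without proof.

**Lemma 1** (Reis & Rothvoss, 2022, corollary 5). *For $h\in\mathbb R^X$ and $1\le k\le m$, some polynomial $p$ with at most $k$ monomials satisfies*
$$\max_{x\in X}|h(x)-p(x)|\le C\|h\|_*\sqrt{\frac{\log(2m/k)}k}.$$

This is their approximate Carathéodory theorem for the maximum norm, applied to the vectors $\pm\chi_a\in[-1,1]^X$.

**Lemma 2.** *Let $Q\ge2$. Suppose that a nonempty $\Gamma\subset\mathbb F_2^n$ contains at least $|\Gamma|^3/Q$ ordered quadruples with sum zero. Then there is a linear subspace $H$ with $|H|\le|\Gamma|$, one of whose cosets contains at least $Q^{-C}|\Gamma|$ elements of $\Gamma$.*

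This combines the Balog-Szemerédi-Gowers theorem (see Tao & Vu, 2006) with the polynomial Freiman-Ruzsa theorem of Gowers, Green, Manners, and Tao (2025).

**Lemma 3** (Chang, 2002). *Let $S$ have density $\alpha>0$ in a finite vector space $H$ over $\mathbb F_2$, and let $0<\theta\le1$. The characters of $H$ whose average over $S$ has absolute value at least $\theta$ span a space of dimension at most $C\theta^{-2}\log(2/\alpha)$ over $\mathbb F_2$.*

**Lemma 4** (Sudakov's inequality; see Pisier, 1989). *Let $B\subset\mathbb R^m$ be compact, let $G$ be a standard gaussian vector, and let $W=\mathbb E\max_{z\in B}\langle z,G\rangle$. For every $\varepsilon>0$, $B$ contains a Euclidean $\varepsilon$-net with at most $\exp(CW^2/\varepsilon^2)$ points.*

## 4 The Number of Solvable Dichotomies

Our lower bounds use the standard counting argument.

**Proposition 1.** *Let $Y$ be a set of $y$ points in an affine subspace $V$, and let $1\le k\le y$. The number of dichotomies of $Y$ with density at most $k$ has logarithm at most*
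$$k\left(\log\frac{|V|}y+2\log\frac{ey}k\right).\tag{4.1}$$

**Proof.** Up to sign, the monomials restrict to $|V|$ different functions on $V$. There are at most $(e|V|/k)^k$ ways to choose $k$ of them. Each choice solves at most $2\sum_{i<k}\binom{y-1}i\le(ey/k)^k$ dichotomies (Cover, 1965). ∎

## 5 Main Theorem: The Maximum Density of an Arbitrary Domain

**Theorem 1 (main theorem).** *Every domain $X$ with $m$ points and dispersion $\Lambda$ satisfies*
$$c\,\frac m\Lambda\le\Pi(X)\le C\,\frac{m\log^2(2\Lambda)}{\Lambda^{1/4}}.\tag{5.1}$$

The upper bound rests on three lemmas. Large dispersion forces the monomials to be only weakly correlated on $X$ (lemma 5). A random function on $X$ therefore has small spectral norm (lemma 6). This in turn lets us reduce the spectral norm of an arbitrary function by subtracting a few monomials (lemma 7).

**Lemma 5.** *For $0<\eta\le1$,*
$$\Pr_a\big(|\rho(a)|\ge\eta\big)\le\frac2{m\eta^4}\,e^{-c\eta^2\Lambda}.\tag{5.2}$$

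Equation 3.3 alone gives the bound $1/(m\eta^2)$. The lemma keeps the factor $1/m$ and adds gaussian decay.

**Proof.** Let $\Gamma=\{a:|\rho(a)|\ge\eta\}$, which contains 0, and define $Q$ by
$$\frac{|\Gamma|}{2^n}=\frac2{m\eta^4Q}.$$
Equation 3.3 gives $Q\ge2/\eta^2$. We must show that $\Lambda\le C\eta^{-2}\log Q$.

We begin with the known fact that a large spectrum has many additive relations (see Shkredov, 2008). The function $h=\sum_{a\in\Gamma}\operatorname{sgn}(\rho(a))\chi_a$ has average at least $\eta|\Gamma|$ on $X$. Hence the average of $h^4$ over the whole cube is at least
$$2^{-n}m\eta^4|\Gamma|^4=2|\Gamma|^3/Q.$$
This average is a signed count of the quadruples in $\Gamma$ with sum zero, so lemma 2 applies.

Take the subspace $H$ and the coset that it provides. Among the elements of $\Gamma$ in this coset, keep those on which $\rho$ has its more frequent sign, and call the resulting set $\Gamma_0$. Then $|\Gamma_0|\ge Q^{-C}|\Gamma|$ and $|\Gamma_0|\le|H|\le|\Gamma|$. After enlarging $C$, we have
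$$\frac{|\Gamma_0|}{|H|}\ge Q^{-C},\qquad\frac{2^n}{|H|}\le Q^Cm.\tag{5.3}$$

Let $\beta(x)$ be the average of $\chi_a(x)$ over $a\in\Gamma_0$. Since $\rho$ has constant sign on $\Gamma_0$, the average of $|\beta|$ on $X$ is at least $\eta$. Let $q(\theta)$ be the fraction of $X$ on which $|\beta|\ge\theta$. There is a $\theta\in(0,1]$ with
$$q:=q(\theta)\ge\frac{\eta^2}{4\theta^2},\tag{5.4}$$
for otherwise $\int_0^1q(\theta)\,d\theta\le\eta/2+\int_{\eta/2}^1\eta^2/(4\theta^2)\,d\theta<\eta$.

Each point $x$ defines a character $a\mapsto\chi_a(x)$ of $H$. This assignment is linear, and its kernel has $2^n/|H|$ elements. Translating $\Gamma_0$ into $H$ does not change $|\beta|$. By lemma 3 and equation 5.3, the points with $|\beta|\ge\theta$ therefore lie in a subspace $V$ with
$$\log(|V|/m)\le C\theta^{-2}\log Q.$$
We have $|X\cap V|\ge qm$ and $2/q\le8/\eta^2\le4Q$. Using this $V$ in definition 3 gives
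$$\Lambda\le\frac1q\left(\log\frac{|V|}m+\log\frac2q\right)\le\frac{C\log Q}{q\theta^2}\le\frac{C\log Q}{\eta^2}.\qquad∎$$

**Lemma 6.** *Let $G\in\mathbb R^X$ be a standard gaussian vector, and let $W=\mathbb E\|G\|_*$. Then*
$$W\le C\sqrt m\,\frac{\log(2\Lambda)}{\Lambda^{1/4}}.$$

**Proof.** Put $\tau=\Lambda^{1/4}$. We first show that
$$m\,\mathbb E_a\big[\rho(a)^2e^{2\tau^2|\rho(a)|}\big]\le C\Lambda.\tag{5.5}$$
The range $|\rho|<\Lambda^{-1/2}$ contributes at most $e^2$, by equation 3.3. For an integer $j\ge1$, lemma 5 shows that the range $j\le\sqrt\Lambda\,|\rho|<j+1$ contributes at most
$$2\Lambda(j+1)^2j^{-4}e^{2(j+1)-cj^2}.$$
Summing over $j$ proves equation 5.5.

The variables $u_a=\hat G(a)/\sqrt m$ are standard gaussian, and $u_a,u_b$ have correlation $\rho(a+b)$. By equation 3.1, $G=\sqrt m\,\mathbb E_a\,u_a\chi_a$. We will replace each $u_a$ by a function of $u_a$ with much smaller mean absolute value. The device for cancelling the low-order errors is that of Méla (1982) and of Pisier's K-convexity estimate (see Pisier, 1989).

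Let $D=\lceil2\log(2\Lambda)\rceil$. Bernstein's inequality states that $|P'(0)|\le D\max_{[-1,1]}|P|$ for univariate polynomials of degree at most $D$. By the Hahn-Banach theorem, the functional $P\mapsto P'(0)$ on these polynomials is represented by a signed measure $\nu$ on $[-1,1]$ of total variation at most $D$. Its moments satisfy
$$\nu_1=1,\qquad\nu_0=\nu_2=\dots=\nu_D=0,\qquad|\nu_l|\le D\ \text{ for all }l.$$
Define
$$\psi(u)=\frac1\tau\int e^{\tau tu-\tau^2t^2/2}\,d\nu(t),\qquad G'=\sqrt m\,\mathbb E_a\,\psi(u_a)\chi_a.$$
Since $\mathbb E|\psi(u_a)|\le D/\tau$, we have $\mathbb E\|G'\|_*\le\sqrt m\,D/\tau$.

For jointly gaussian standard variables $u,v$ with correlation $r$,
$$\mathbb E\,\psi(u)v=r,\qquad\mathbb E\,\psi(u)\psi(v)=\frac1{\tau^2}\iint e^{\tau^2tt'r}\,d\nu(t)\,d\nu(t')=\frac1{\tau^2}\sum_{l\ge0}\nu_l^2\frac{(\tau^2r)^l}{l!}.$$
Consequently,
$$\big|\mathbb E\,(\psi(u)-u)(\psi(v)-v)\big|\le\frac{D^2}{\tau^2}\sum_{l>D}\frac{(\tau^2|r|)^l}{l!}\le D^22^{-D}|r|\,e^{2\tau^2|r|}.$$
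Since $\langle\chi_a,\chi_b\rangle=m\rho(a+b)$, equation 5.5 gives
$$\mathbb E\|G'-G\|_2^2\le m^2D^22^{-D}\,\mathbb E_a\big[\rho(a)^2e^{2\tau^2|\rho(a)|}\big]\le\frac{CmD^2}\Lambda.$$
The lemma follows from $\|G\|_*\le\|G'\|_*+\|G-G'\|_2$. ∎

**Lemma 7.** *For every $h\in\mathbb R^X$ and $k\ge1$, some polynomial $p$ with at most $k$ monomials satisfies*
$$\|h-p\|_*\le C\left(\frac{W\sqrt m}k\right)^{1/2}\|h\|_*.$$

**Proof.** Fix any $a_1,\dots,a_k$, and let $Z=\sum_j\sigma_j\chi_{a_j}$, where the $\sigma_j$ are independent random signs. Then $\mathbb E\|Z\|_2\le\sqrt{km}$. For $z$ in the set $B$ of equation 3.2,
$$\langle z,Z\rangle=\sum_j\sigma_j\hat z(a_j)$$
is a sum of $k$ independent centered terms bounded by 1. By Hoeffding's inequality, its expected maximum over any $M$ choices of $z$ is at most $\sqrt{2k\ln M}$. Using the net of lemma 4 with $\varepsilon=(W/\sqrt m)^{1/2}$, we obtain
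$$\mathbb E\|Z\|_*\le\varepsilon\sqrt{km}+C\sqrt k\,W/\varepsilon\le C\,(kW\sqrt m)^{1/2}.\tag{5.6}$$

Now apply Maurey's sampling argument (Pisier, 1981). We may assume $\|h\|_*=1$, so that $h$ is the mean of a random signed monomial. Let $p$ be the average of $k$ independent copies $\xi_1,\dots,\xi_k$ of this monomial. Symmetrization gives
$$\mathbb E\|h-p\|_*\le\frac2k\,\mathbb E\Big\|\sum_j\sigma_j\xi_j\Big\|_*.$$
Condition on the $\xi_j$ and use equation 5.6. ∎

**Proof of Theorem 1.** For the lower bound, let $V$ attain the minimum in equation 2.1. Put $Y=X\cap V$, $y=|Y|$, and $u=y/\Pi(Y)$. Proposition 1 with $k=\Pi(Y)$ gives $u\le\log(|V|/y)+2\log(eu)$, so $u\le C\log(2|V|/y)$. Hence $\Pi(X)\ge\Pi(Y)\ge cm/\Lambda$.

For the upper bound, let
$$k=\left\lceil C_0\,m\log(2\Lambda)/\Lambda^{1/4}\right\rceil,$$
where $C_0\ge1$ is a large absolute constant. Since $\Lambda\le m$, rounding costs at most a factor of 2. If $k\ge m$, the bound $\Pi(X)\le m$ suffices, so assume $k<m$.

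By lemmas 6 and 7, the spectral norm of any function on $X$ can be halved by subtracting a polynomial with at most $k$ monomials. A dichotomy $f$ has $\|f\|_*\le\sqrt m$. Halve $t$ times, and apply lemma 1 to the remainder. This gives a polynomial $p$ with at most $(t+1)k$ monomials and
$$\max_X|f-p|\le C\,2^{-t}\sqrt{\frac mk\log\frac{2m}k}.$$
Since $m/k\le\Lambda^{1/4}$, the right side is less than 1 for some $t\le C\log(2\Lambda)$. Then $p$ solves $f$. ∎

**Corollary 1.** *For a sequence of domains $X$, the following are equivalent:*

i. *$\Pi(X)=o(|X|)$.*

ii. *For every fixed $K\ge1$, the maximum of $|X\cap V|$ over affine subspaces with $|V|\le K|X|$ is $o(|X|)$.*

**Proof.** Both are equivalent to $\Lambda(X)\to\infty$, the first by theorem 1 and the second by definition 3. ∎

## 6 An Example

Consider a neuron that sees only patterns of low activity: let $X$ consist of the assignments with at most $n/4$ coordinates equal to $-1$. If $H_2$ denotes binary entropy in bits, then $m=2^{(H_2(1/4)+o(1))n}$, where $H_2(1/4)=0.811\ldots$.

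Let $V$ be an affine subspace of dimension $d$, and let $n$ be large. If $d\ge0.9n$, then $\log(|V|/|X\cap V|)\ge0.08n$. If $d<0.9n$, then the points of $V$ are determined by some $d$ of their coordinates, so
$$|X\cap V|\le\sum_{i\le n/4}\binom di\le2^{0.9H_2(5/18)n}\le2^{0.77n}.$$
In this case $m/|X\cap V|$ is exponentially large. Thus $\Lambda(X)\ge0.08n$, and by the main theorem every dichotomy of $X$ is solved with $O(m\,n^{-1/4}\log^2n)$ monomials.

## 7 A Threshold Function That Spreads Information Evenly

To attain the counting bound, each monomial must carry its full share of the information about the labels. Sparse superposition codes meet a similar requirement by giving unequal powers to terms that are decoded in succession (Joseph & Barron, 2014). We obtain suitable weights from a fixed-point theorem.

Let $\xi$ be uniform on $\{-1,1\}^k$, and let $T$ be a function of $\xi$. Write $\xi_{<j}=(\xi_1,\dots,\xi_{j-1})$, and put
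$$I_j=I(\xi_j;T\mid\xi_{<j}),\qquad\phi_j=\mathbb E[\xi_j\mid T,\xi_{<j}],\qquad\ell_j=\ln(1+\xi_j\phi_j).$$
Then $\sum_jI_j=H(T)$ and $I_j=\mathbb E\ell_j$. Moreover,
$$\tfrac12\mathbb E\phi_j^2\le I_j\le\mathbb E\phi_j^2,\qquad\mathbb E\ell_j^2\le\mathbb E\phi_j^2.\tag{7.1}$$
After conditioning on $(T,\xi_{<j})$, these three inequalities follow from Pinsker's inequality, from $\ln(1+u)\le u$, and from $u\ln^2u\le(u-1)^2$, respectively.

**Proposition 2.** *For all large $k$ there is a $w\in\mathbb R^k$ with $\|w\|_2\le2$ such that $g=w\cdot\xi$ never vanishes and, for $T=\operatorname{sgn}g$,*
$$\max_jI_j\le(1+o(1))\frac{\ln2}k,\tag{7.2}$$
$$\Pr(|g|\le\gamma)\le C(\gamma+k^{-1/2})\quad\text{for all }\gamma\ge0.\tag{7.3}$$

**Proof.** Let $r=\lceil3\log k\rceil$. Fix $w_1,\dots,w_r\in[k^{-2},2k^{-2}]$ whose $2^r$ signed sums are distinct. Let $s=(w_{r+1},\dots,w_k)$ range over the nonnegative Euclidean unit vectors, which form a simplex under radial projection. Write $g_s$, $T_s$, and $I_j(s)$ for the resulting objects, with $\operatorname{sgn}0=0$. For every $s$,
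$$\Pr(g_s=0)\le2^{-r}\le k^{-3}.$$

*The indices $j>r$.* Let $S_j$ be the closure of $\{s:I_j(s)=\max_{l>r}I_l(s)\}$. If $w_l=0$, then $I_l(s)=0$. So each face of the simplex is covered by the sets $S_j$ indexed by its vertices. By the theorem of Knaster, Kuratowski, and Mazurkiewicz (1929), closed sets with this property have a common point $s^*$.

For $s$ in a small neighborhood of $s^*$, $T_s$ agrees with $T_{s^*}$ wherever $g_{s^*}\ne0$. By Fano's inequality, each conditional entropy $H(T_s\mid\xi_1,\dots,\xi_j)$ varies by $O(k^{-3}\log k)$ on this neighborhood, and so does each $I_j(s)$. Every index $j>r$ attains the maximum somewhere in the neighborhood. Hence the numbers $I_j(s)$, $j>r$, differ from one another by $O(k^{-2})$ throughout it.

Fix an $s$ in the neighborhood for which $g=g_s$ never vanishes; this excludes only finitely many hyperplanes. Now $H(T)=\ln2$, so
$$I_j\le\frac{\ln2}{k-r}+O(k^{-2})\qquad(j>r).$$

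*Equation 7.3.* For $j>r$, equation 7.1 gives $|\mathbb ET\xi_j|=|\mathbb ET\phi_j|\le\sqrt{2/k}$. By Khintchine's inequality,
$$c\le\mathbb E|g|=\sum_jw_j\,\mathbb ET\xi_j\le2rk^{-2}+\sqrt{2/k}\,\sum_{j>r}w_j.$$
Thus $\sum_{j>r}w_j\ge2c_1\sqrt k$ for an absolute $c_1>0$. Since $\|s\|_2=1$, at least $c_1^2k$ of these weights are at least $c_1/\sqrt k$.

The inequality of Erdős (1945) states that a randomly signed sum with $q$ coefficients of size at least $b$ falls in a given interval of length $b$ with probability at most $q^{-1/2}$. This proves equation 7.3, both for $g$ and for $g'=\sum_{j>r}w_j\xi_j$.

*The indices $j\le r$.* Let $\mathcal E$ be the event $|g'|\le2rk^{-2}$. It depends only on $\xi_{r+1},\dots,\xi_k$, and $\Pr(\mathcal E)\le Ck^{-1/2}$. Outside $\mathcal E$ we have $T=\operatorname{sgn}g'$, and $g'$ is symmetrically distributed. Therefore
$$M=\mathbb E[T\mid\xi_{<j}]\qquad\text{and}\qquad\pi=\mathbb E[T\xi_j\mid\xi_{<j}]$$
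are both at most $\Pr(\mathcal E)$ in absolute value.

Here $\pi\ge0$ is the conditional probability that flipping $\xi_j$ flips $T$. Such a flip requires $\mathcal E$. Given $\xi_{r+1},\dots,\xi_k$, it also requires the sum of the other $r-1$ small terms to lie in a fixed interval of length at most $4k^{-2}$. Erdős's inequality gives $\mathbb E\pi\le C\Pr(\mathcal E)/\sqrt r$. Finally, Bayes's rule gives $\phi_j=T\pi/(1+TM)$, so
$$I_j\le4\,\mathbb E\pi^2\le\frac{C\Pr(\mathcal E)^2}{\sqrt r}=o(1/k).\qquad∎$$

## 8 Exact Asymptotics for Almost All Domains

**Theorem 2.** *Suppose that $m/n\to\infty$ and $m/2^n\to0$, and put $\lambda=\log(2^n/m)$. Fix $0<\delta<1$.*

i. *For every domain with $m$ points, the fraction of dichotomies with density at most $(1-\delta)m/\lambda$ is at most $2^{-\delta m/2}$ when $n$ is large.*

ii. *With probability tending to 1, a uniformly random domain $X$ with $m$ points has $\Pi(X)\le(1+\delta)m/\lambda$.*

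Two lemmas prepare the proof. The first says that a randomly wired neuron with the weights of proposition 2 produces labels of almost full entropy. It is a soft-covering statement in the sense of Han and Verdú (1993), with monomials in place of independent code words.

In dimension $n'$, draw points $\mathbf x=(x^1,\dots,x^m)$ independently and uniformly. Independently, draw $A=(A_1,\dots,A_k)$, where the $A_j=(\sigma_j,a_j)$ are independent and uniform in $\{-1,1\}\times\mathbb F_2^{n'}$. Put
$$\xi_j(x)=\sigma_j\chi_{a_j}(x),\qquad F=\big(T(\xi(x^1)),\dots,T(\xi(x^m))\big),$$
with $T$ from proposition 2. For each fixed $x$, the vector $\xi(x)$ is uniform on $\{-1,1\}^k$. These vectors are pairwise independent for distinct $x$.

**Lemma 8.** *Let $L=\ln(2^{n'}/m)$ be sufficiently large, and put $\varepsilon=L^{-1/4}$. If $mI_j\le(1-2\varepsilon)L$ for all $j$, then*
$$H(F\mid\mathbf x)\ge m\ln2-k\,e^{-\sqrt L/20}.$$

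**Proof.** Put $U_j=(F,A_{<j},\mathbf x)$. By the chain rule and independence,
$$H(F\mid\mathbf x)=I(A;F\mid\mathbf x)=\sum_jI(A_j;U_j).$$
Since $\sum_jI_j=\ln2$, it suffices to fix $j$ and prove that $I(A_j;U_j)\ge mI_j-e^{-\sqrt L/20}$.

Let $\varphi(x)$ be the value of $\phi_j$ at $\xi(x)$. The function $\varphi$ is determined by $A$, and its values at the points $x^i$ are determined by $U_j$. Define
$$R(\sigma,a)=\prod_{i=1}^m\big(1+\sigma\chi_a(x^i)\varphi(x^i)\big),\qquad K=e^{(1-\varepsilon)L}.$$
Let $A'$ be a copy of $A_j$ independent of everything else. The Donsker-Varadhan variational inequality gives
$$I(A_j;U_j)\ge\mathbb E\ln\min(R(A_j),K)-\ln\mathbb E\min(R(A'),K).\tag{8.1}$$
We estimate the two terms using $\mathbb E\phi_j^2\le2L/m$ and $m2^{-n'}=e^{-L}$.

*The second term.* Let $\tilde\varphi(a)$ be the average of $\varphi\chi_a$ over the whole cube. Given $A$ and $A'=(\sigma,a)$, the mean of $R(A')$ is $(1+\sigma\tilde\varphi(a))^m$. By Parseval's identity, the mean of $\tilde\varphi(a)^2$ over $A$ and $a$ is $2^{-n'}\mathbb E\phi_j^2$. With $\zeta=e^{-\varepsilon L/3}$, it follows that
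$$\Pr\big(|\tilde\varphi(a)|>\zeta/m\big)\le2Le^{-L}\zeta^{-2}.$$
On this event we bound the minimum by $K$. Thus
$$\ln\mathbb E\min(R(A'),K)\le\ln(e^\zeta+2L\zeta)\le3L\zeta.\tag{8.2}$$

*The first term.* Put $Z=\ln R(A_j)=\sum_i\ell_j(\xi(x^i))$, so that $\mathbb EZ=mI_j$. Given $\mathbf x$, two terms of this sum are independent unless their points coincide. Equation 7.1 therefore gives
$$\mathbb EZ^2\le L^2+m(1+e^{-L})\,\mathbb E\ell_j^2\le2L^2.$$

Let $s=\varepsilon/4$ and $q=(1+\xi_j\phi_j)^s-1$. Then $|q|\le|\phi_j|$. The inequality $e^u\le1+u+u^2$ for $u\le1$ gives $\mathbb Eq\le(s+2s^2)I_j$.

Let $\bar q$ be the average of $q(\xi(x))$ over the cube, which is a function of $A$. By pairwise independence, its variance is at most $2^{-n'}\mathbb E\phi_j^2$. So $\bar q\le\mathbb Eq+1/m$, except with probability at most $2Le^{-L}$. When this inequality holds,
$$\mathbb E[e^{sZ}\mid A]=(1+\bar q)^m\le\exp\big(1+(s+2s^2)(1-2\varepsilon)L\big).$$
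Markov's inequality now gives
$$\Pr(Z>\ln K)\le2Le^{-L}+e^{1-\varepsilon^2L/8}\le3e^{-\sqrt L/8}.$$
By the Cauchy-Schwarz inequality,
$$\mathbb E\min(Z,\ln K)\ge mI_j-\sqrt6\,L\,e^{-\sqrt L/16}.\tag{8.3}$$
Substituting equations 8.2 and 8.3 into equation 8.1 completes the proof. ∎

The next lemma passes from many labelings to all of them, at the price of a small error. We write $u_+=\max(u,0)$.

**Lemma 9.** *Under the hypotheses of theorem 2, let $x^1,\dots,x^m$ be independent and uniform in $\{-1,1\}^n$. There is a $k=(1+o(1))m/\lambda$ such that, with probability tending to 1, every $f\in\{-1,1\}^m$ has a polynomial $p$ with at most $k$ monomials satisfying*
$$\sum_i\big(1-f_i\,p(x^i)\big)_+^2\le m\lambda^{-3/2}.\tag{8.4}$$

**Proof.** Reserve $t=\lceil100\log\lambda\rceil$ variables, and work first with the other $n'=n-t$. Then $L=(\lambda-t)\ln2$. Both $\lambda$ and $m/\lambda$ tend to infinity, so equation 7.2 lets us choose $k=(1+o(1))m/\lambda$ satisfying the hypothesis of lemma 8.

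For fixed $\mathbf x$, write the entropy of $F$ as $m\ln2-\Delta$, where $\Delta\ge0$. By lemma 8 and Markov's inequality, $\Delta\le m\lambda^{-50}$ with probability tending to 1. Fix such an $\mathbf x$. Let $u_0$ be the fraction of labelings for which equation 8.4 cannot be met with $k$ monomials in these $n'$ variables. We claim that
$$u_0\le\min\big(\lambda^{-1},\exp(-m\lambda^{-40})\big).\tag{8.5}$$

*Case 1: $m\le\lambda^{40}$.* The vector $F$ takes at least $2^me^{-\Delta}$ values. Each is solved by a polynomial $w\cdot\xi(x)$, and a large multiple of this polynomial satisfies equation 8.4. So $u_0\le\Delta\le\lambda^{-10}$, which proves the claim.

*Case 2: $m>\lambda^{40}$.* Put $\gamma=\lambda^{-2}$, so that $\gamma\ge k^{-1/2}$, and put $g_i=w\cdot\xi(x^i)$. Call $A$ good if
$$\#\{i:|g_i|\le\gamma\}\le C_1\gamma m\qquad\text{and}\qquad\sum_ig_i^4\le C_1m.$$
For a suitable absolute $C_1$, equation 7.3 and Markov's inequality show that $A$ is good with probability $P\ge1/2$. Let $\mathcal F$ be the set of values of $F$ for good $A$. Then
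$$m\ln2-\Delta\le\ln2+P\ln|\mathcal F|+(1-P)\,m\ln2,$$
so $|\mathcal F|\ge2^me^{-2\Delta}/4$.

By the bounded differences inequality (McDiarmid, 1989), if two subsets of $\{-1,1\}^m$ are at Hamming distance at least $\beta m$, then the product of their densities is at most $e^{-\beta^2m}$. Take $\beta=\lambda^{-12}$. The fraction of labelings farther than $\beta m$ from $\mathcal F$ is at most
$$4\exp(2\Delta-m\lambda^{-24})\le\exp(-m\lambda^{-25}).$$
Every other labeling differs in at most $\beta m$ places from the labeling produced by some good $A$. For that $A$, take $p=w\cdot\xi(x)/\gamma$. The left side of equation 8.4 is then at most
$$C_1\gamma m+2\beta m+2\gamma^{-2}\sqrt{\beta m\cdot C_1m}=O(m\lambda^{-2}).$$
This proves the claim in case 2.

Now reveal the reserved variables one at a time, as in the construction of linear covering codes by Cohen (1983). Let $u_l$ be the fraction of labelings that still fail after $l$ of them are available. The values of the next variable at the $m$ points form a uniform vector $b\in\{-1,1\}^m$. If $p$ satisfies equation 8.4 for $f$, then the product of $p$ with this variable satisfies it for $(f_ib_i)_i$, with the same number of monomials. So $f$ continues to fail only if both $f$ and $(f_ib_i)_i$ failed before.

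The conditional mean of $u_{l+1}$ is therefore at most $u_l^2$. Hence $u_{l+1}\le u_l^{3/2}$, except with conditional probability at most $u_l^{1/2}$. Since $u_0\le1/\lambda$, all $t$ of these inequalities hold with probability tending to 1. As $(3/2)^t\ge\lambda^{58}$, equation 8.5 then gives $u_t\le\exp(-m\lambda^{18})<2^{-m}$. Thus $u_t=0$. ∎

**Proof of Theorem 2.** For part i, apply proposition 1 with $V$ the whole cube and $k=\lfloor(1-\delta)m/\lambda\rfloor$. Expression 4.1 equals $k(\lambda+O(\log\lambda))$, which is at most $(1-\delta/2)m$ for large $n$.

For part ii, draw independent uniform points, and let $X$ consist of the first $m$ distinct ones. Then $X$ is a uniformly random domain. Among the first $m'=\lceil(1+1/\lambda)m\rceil$ draws, the expected number of repetitions is $O(m2^{-\lambda})=o(m/\lambda)$. So these draws contain $X$ with probability tending to 1.

Apply lemma 9 to the $m'$ draws. With probability tending to 1, every dichotomy $f$ of $X$ has a polynomial $p$ with at most $(1+o(1))m/\lambda$ monomials such that $h=f\cdot(1-fp)_+$ satisfies
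$$\|h\|_*^2\le\|h\|_2^2\le2m\lambda^{-3/2}.$$
By construction, $f\cdot(p+h)\ge1$ on $X$. Lemma 1 gives a polynomial $p'$ with at most $\lceil m\lambda^{-5/4}\rceil=o(m/\lambda)$ monomials and
$$\max_X|h-p'|\le C\lambda^{-1/8}\sqrt{\log\lambda}<1.$$
Hence $p+p'$ solves $f$. ∎

**Corollary 2.** *If $k\to\infty$ and $k=o(2^n)$, then the class of higher-order neurons on $\{-1,1\}^n$ with at most $k$ monomials has Vapnik-Chervonenkis dimension $(1+o(1))\,k\log(2^n/k)$. For fixed $0<\delta<1$, it shatters almost every set of $\lfloor(1-\delta)k\log(2^n/k)\rfloor$ points.*

**Proof.** The numbers $m=\lfloor(1\pm\delta)k\log(2^n/k)\rfloor$ satisfy the hypotheses of theorem 2, with $\lambda=(1+o(1))\log(2^n/k)$. Apply part i to the larger and part ii to the smaller, with $\delta/3$ in place of $\delta$. ∎

## 9 Conclusion

The value of the unspecified assignments depends on how the specified ones sit relative to the affine subspaces of the cube. For every domain, the factor saved on the hardest dichotomy lies between $c\Lambda^{1/4}/\log^2(2\Lambda)$ and $C\Lambda$. For almost every domain with $n\ll m\ll2^n$, it is $(1+o(1))\log(2^n/m)$. In that range, each monomial stores asymptotically as many labels as there are bits per monomial in a description of the wiring.

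Several questions remain. We have not closed the gap between the exponents $1/4$ and $1$ in theorem 1, and we know of no example that rules out $\Pi(X)=m/\Lambda^{1-o(1)}$ as $\Lambda\to\infty$. Theorem 2 is an existence proof and gives no efficient way to find the monomials. Finally, neither theorem improves the constants for the full cube, where the dispersion is 1.

## References

Amano, K. (2010). New upper bounds on the average PTF density of Boolean functions. In *Algorithms and computation (ISAAC 2010)*. Berlin: Springer.

Bruck, J., & Smolensky, R. (1992). Polynomial threshold functions, AC⁰ functions, and spectral norms. *SIAM Journal on Computing, 21*, 33–42.

Chang, M.-C. (2002). A polynomial bound in Freiman's theorem. *Duke Mathematical Journal, 113*, 399–419.

Cohen, G. D. (1983). A nonconstructive upper bound on covering radius. *IEEE Transactions on Information Theory, 29*, 352–353.

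Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers, 14*, 326–334.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society, 51*, 898–902.

Gowers, W. T., Green, B., Manners, F., & Tao, T. (2025). On a conjecture of Marton. *Annals of Mathematics, 201*, 515–549.

Han, T. S., & Verdú, S. (1993). Approximation theory of output statistics. *IEEE Transactions on Information Theory, 39*, 752–772.

Joseph, A., & Barron, A. R. (2014). Fast sparse superposition codes have near exponential error probability for R < C. *IEEE Transactions on Information Theory, 60*, 919–942.

Knaster, B., Kuratowski, C., & Mazurkiewicz, S. (1929). Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe. *Fundamenta Mathematicae, 14*, 132–137.

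McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in combinatorics* (pp. 148–188). Cambridge: Cambridge University Press.

Méla, J.-F. (1982). Mesures ε-idempotentes de norme bornée. *Studia Mathematica, 72*, 131–149.

O'Donnell, R., & Servedio, R. (2008). Extremal properties of polynomial threshold functions. *Journal of Computer and System Sciences, 74*, 298–312. (Conference version, 2003.)

Oztop, E. (2006). An upper bound on the minimum number of monomials required to separate dichotomies of $\{-1,1\}^n$. *Neural Computation, 18*, 3119–3138.

Oztop, E., & Asada, M. (2020). *On the weight and density bounds of polynomial threshold functions*. arXiv:2007.02509.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'analyse fonctionnelle 1980–1981*. Palaiseau: École Polytechnique.

Pisier, G. (1989). *The volume of convex bodies and Banach space geometry*. Cambridge: Cambridge University Press.

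Poirazi, P., & Mel, B. W. (2001). Impact of active dendrites and structural plasticity on the memory capacity of neural tissue. *Neuron, 29*, 779–796.

Reis, V., & Rothvoss, T. (2022). *Approximate Carathéodory bounds via discrepancy theory*. arXiv:2207.03614.

Saks, M. E. (1993). Slicing the hypercube. In K. Walker (Ed.), *Surveys in combinatorics* (pp. 211–255). Cambridge: Cambridge University Press.

Schmitt, M. (2005). On the capabilities of higher-order neurons: A radial basis function approach. *Neural Computation, 17*, 715–729.

Shkredov, I. D. (2008). On sets of large trigonometric sums. *Izvestiya: Mathematics, 72*, 149–168.

Tao, T., & Vu, V. (2006). *Additive combinatorics*. Cambridge: Cambridge University Press.

Xu, Y., Ohzeki, M., & Kabashima, Y. (2025). *Storage capacity of perceptron with variable selection*. arXiv:2512.01861.
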